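# Ranking an Assortment Without Knowing the Windows

Claude

*Autonomous unpublished manuscript*

In the window-shopper model of Ferreira, Parthasarathy, and Sekar, a customer is hooked if she sees a product she likes within her first impression window. Windows are unobserved and may depend on tastes in any way. We ask how many customers a retailer can be sure to hook if it knows the distribution of tastes and nothing about windows, and we answer exactly. A randomized ranking can secure the hook rate $g(v)$ whenever the best ranking achieves $v$ if and only if $g(v)\le vG(1/v)$ for a convex nonincreasing $G:[0,\infty)\to[0,1]$ with $\int G\le1$. In polynomial time the condition becomes $\int\ln\frac1{1-G}\le1$, unless NP $\subseteq$ BPP. Thus a retailer who knows $v$ can secure $v^2/2$, or $v-1+e^{-v}$ efficiently, while one who does not can secure no constant multiple of $v^2$. We also find the cost of learning the windows. If hooked customers click on everything they like, the minimax regret against the *optimal* ranking, with $n$ products and $T$ customers, is $\tilde\Theta(\min\{n\sqrt T,\,n^{1/3}T^{2/3}\})$, whether or not tastes are known.

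*Key words:* Product Ranking, Robust Optimization, Hardness of Approximation, Online Learning

## 1. Introduction

Online retailers know a great deal about what their customers like. They know much less about how far a given kind of customer will scroll, because a visitor who leaves without clicking does not reveal what would have kept her. Ferreira et al. (2022) model each customer by her tastes and a first impression window, which may be correlated. They show that a greedy ranking hooks at least half as many customers as the optimal one. If tastes and windows are independent, the factor is $1-1/e$ and the greedy ranking can be computed from tastes alone.

In this paper, we ask what tastes alone are worth without independence. Any fixed ranking can then fail, since each customer may leave just before reaching the product meant for her. The retailer must randomize. It is in effect racing a hidden rival ranking, and it wins a customer only if it shows her something she likes no later than the rival does.

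We make three contributions. First, we characterize every guarantee that can be given from tastes alone. If some ranking hooks everyone, a lottery that ignores windows hooks half, which is what the greedy algorithm guarantees with complete information. At a lower optimal hook rate $v$ the best guarantee is $v^2/2$. However, different values of $v$ need different lotteries, and all of them draw on one budget.

Second, we characterize the guarantees attainable in polynomial time. Each is attained by a weighted form of the greedy algorithm, and improving on them is NP-hard. Table 1 summarizes both results.

| The retailer knows | Unlimited computation | Polynomial time |
|---|---|---|
| Tastes and windows jointly | $v$ | $(1-1/e)v$ (Asadpour et al. 2023) |
| Tastes and the number $v$ | $v^2/2$ | $v-1+e^{-v}$ |
| Tastes only | $vG(1/v)$ with $\int G\le1$ | $vG(1/v)$ with $\int\ln\frac1{1-G}\le1$ |

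**Table 1** Hook rate that can be secured when the optimal hook rate is $v$

Third, we determine how many customers it takes to close the gap by experimenting. Here we assume that hooked customers click on all the products they like. Then $\tilde\Theta(n\min\{n,1/\epsilon\}/\epsilon^2)$ customers are necessary and sufficient to come within $\epsilon$ of the optimum, and knowing tastes in advance saves at most logarithmic factors. A polynomial-time algorithm reaches the factor $1-1/e$ with the same number of customers.

### 1.1. Related Literature

**Connections to Product Ranking:** Asadpour et al. (2023) obtain the optimal factor $1-1/e$ for correlated windows when the joint distribution is known. The guarantees of El Housni and Udwani (2023) for product placement, and of Rubinstein and Zhao (2022) for random budgets, concern attention or budgets that are independent of preferences. We know of no earlier guarantee in this model for windows that are both unknown and correlated with tastes.

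**Connections to Duels and Voting:** Immorlica et al. (2011) study races between rankings. The device of answering an opponent by copying its strategy comes from maximal lotteries (Fishburn 1984). The existence half of Theorem 1 applies it to a convex function of quantiles, following Charikar et al. (2025). Our upper bounds reduce ranking to the General Lotto game (Bell and Cover 1980, Hart 2008), using weighted copies of a set system in the manner of Feige et al. (2004). Algorithm 1 is a sequential Thiele rule with repetition (see Skowron et al. 2017).

**Connections to Learning Algorithms:** Ferreira et al. (2022) approach the factor $1/2$ with $\tilde O(n^3/\epsilon^2)$ customers. Niazadeh et al. (2023) obtain regret $\tilde O(n^{5/3}T^{2/3})$ at factor $1/2$. Wan et al. (2023) obtain $\tilde O(n^{10/3}T^{2/3})$ at factor $1-1/e$ when ranks may be left empty. The matroid bounds of Wan and Zhang (2026) and Quinn and Aggarwal (2026), applied to product–rank pairs, lower this to $\tilde O(n^{4/3}T^{2/3})$. Nikolaou and Terzi (2026) obtain a $\sqrt T$ rate at factor $1-1/e$ for a common known window. All of these use less feedback than we do, and all compete with a fraction of the optimum.

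Our learning algorithms build on EXP4 (Auer et al. 2002), ranked bandits (Radlinski et al. 2008), smoothing over nearby actions (Krishnamurthy et al. 2020), multiscale entropy (Bubeck et al. 2018), and the concavity of Poisson rounding (Dughmi et al. 2011). The lower bound adapts a pricing construction of Kleinberg and Leighton (2003).

## 2. Model

There are $n\ge2$ products, and a ranking $\pi$ gives product $i$ the rank $\pi(i)$. A customer is a pair $(S,k)$, where $S\subseteq[n]$ is the set of products she likes and $k\in[n]$ is her window. Let $r_\pi(S)=\min_{i\in S}\pi(i)$, with $r_\pi(\emptyset)=\infty$. She is *hooked* if $r_\pi(S)\le k$.

For a distribution $\mathcal D$ of customers, let $H_{\mathcal D}(\pi)$ be the probability of hooking a customer, and let $\mathrm{OPT}(\mathcal D)=\max_\pi H_{\mathcal D}(\pi)$. A *lottery* $P$ is a distribution over rankings, and $H_{\mathcal D}(P)$ is its expected hook rate. The *taste distribution* $\mu$ is the law of $S$. A *completion* of $\mu$ is any $\mathcal D$ with this marginal.

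DEFINITION 1. A continuous function $g:[0,1]\to[0,1]$ is a *guarantee* if, for every $n$ and $\mu$, some lottery $P$ satisfies
$$H_{\mathcal D}(P)\ge g(v)\quad\text{for all completions }\mathcal D\text{ of }\mu\text{ and all }v\le \mathrm{OPT}(\mathcal D).\tag{1}$$
It is an *efficient guarantee* if, for every $\epsilon>0$, a polynomial-time algorithm with input $\mu$ samples from a lottery that satisfies (1) up to an additive $\epsilon$.

We will often *build a ranking from a sequence* $i_1,\dots,i_n$ that may contain repetitions. Working from the top, we put $i_r$ at rank $r$ if it is still unranked, and otherwise the lowest-numbered unranked product. Thus $i_r$ always receives a rank of at most $r$.

### 2.1. Model Discussion

**Click Probabilities:** In Ferreira et al. (2022), a customer has a vector $\boldsymbol p$ and likes each product $i$ independently with probability $p_i$. This induces a law of $(S,k)$, so our positive results apply to their model. As an input, $\mu$ is a finite weighted list of such vectors. Our negative results use only $p_i\in\{0,1\}$, so they apply as well.

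**Bias Functions:** Their model also lets earlier clicks alter later ones. This does not affect who is hooked, so Section 3 holds for arbitrary bias functions. Section 4 assumes that there is no bias and that hooked customers browse the whole list, as in their main simulations.

## 3. Offline Ranking from Tastes Alone

We begin with an example showing why the retailer must randomize and why the answer is quadratic.

EXAMPLE 1. Each customer likes one uniformly random product. Given a fixed ranking, let the fans of its top product have window $n$, and the fans of its $r$-th product window $r-1$ for $r\ge2$. The ranking hooks a fraction $1/n$. Moving its top product to the bottom hooks everyone.

Next, draw a secret ranking uniformly at random. Give the fans of its $r$-th product window $r$ for $r\le\lceil vn\rceil$, and give all other customers window 1. Then $\mathrm{OPT}\ge v$, while any lottery hooks on average at most $1/n+\sum_{r\le\lceil vn\rceil}r/n^2=v^2/2+O(1/n)$. This holds even if the retailer is told the marginal distribution of windows. □

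Call $G:[0,\infty)\to[0,1]$ a *profile* if it is continuous, convex, nonincreasing, and tends to zero. Its inverse is $\Lambda(y)=\min\{a\ge0:G(a)\le y\}$ for $y>0$.

THEOREM 1. *A continuous $g:[0,1]\to[0,1]$ is a guarantee if and only if there is a profile $G$ with*
$$g(v)\le vG(1/v)\ \text{ for all }v\in(0,1]\qquad\text{and}\qquad\int_0^\infty G(a)\,da\le1 .$$

The worst case has a simple form. Each customer likes one product, and popularity follows Zipf's law. Say that a ranking *promotes* the $j$-th most popular product by the factor $a$ if it places it at rank $j/a$. Since ranks are scarce, the promotion averaged over customers is asymptotically at most 1. A rival who serves only a fraction $v$ of customers can therefore promote their products by $1/v$ on average.

Now read $G(a)$ as the probability that the retailer promotes by at least $a$. The same scarcity gives $\int G\le1$. The rival's freedom to randomize replaces $G$ by its convex envelope, and the retailer wins $vG(1/v)$. A minimax argument shows that no taste distribution is worse. All proofs appear in Appendix A.

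The minimax argument ranges over all $n!$ rankings. Algorithm 1 avoids this. It makes $M$ greedy choices for each rank, and it lowers a customer's weight each time it chooses a product she likes.

> **Algorithm 1: Blind Greedy Algorithm**
>
> *Input:* tastes $\mu$, a profile $G$ with inverse $\Lambda$, and an integer $M$.
> 1. Set $\lambda_c=\Lambda(1-e^{-c/M})$ for $c\ge1$, and start with an empty list.
> 2. Repeat $nM$ times: append a product $i$ that maximizes $\mathbb E_\mu[\mathbf 1\{i\in S\}\,\lambda_{c(S)+1}]$. Here $c(S)$ is the number of current entries that lie in $S$, counting repetitions.
> 3. Cut the list into $n$ consecutive groups of $M$ entries. Draw $i_r$ uniformly from group $r$, independently for each $r$, and build the ranking from $i_1,\dots,i_n$.

THEOREM 2. *If a profile $G$ satisfies*
$$\int_0^\infty\ln\frac1{1-G(a)}\,da\le1,\tag{2}$$
*then Algorithm 1 has hook rate at least $vG(1/v)-1/M$ on every completion with $\mathrm{OPT}\ge v$. Conversely, unless NP $\subseteq$ BPP, every efficient guarantee $g$ satisfies $g(v)\le vG(1/v)$ on $(0,1]$ for some profile obeying (2).*

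The logarithm is the cost of overlap. Independent draws must show a customer $\ln\frac1{1-y}$ liked products on average to reach her with probability $y$. For the converse, we replace blocks of the Zipf instance by coverage instances on which no efficient algorithm can avoid this overlap.

COROLLARY 1. *Fix $v\in(0,1]$. The largest value of $g(v)$ over all guarantees is $v^2/2$. Over efficient guarantees it is $v-1+e^{-v}$, unless NP $\subseteq$ BPP. At $v=1$ these values are $1/2$ and $1/e$.*

The lottery designed for a target $c$ secures the tangent $cv-c^2/2$ to the parabola $v^2/2$. With unlimited computation, nothing improves on choosing the target at random.

COROLLARY 2.

1. *A continuous $g:[0,1]\to[0,1]$ is a guarantee if and only if $g(v)\le\mathbb E[(cv-c^2/2)_+]$ for all $v$, for some random variable $c\in[0,1]$.*
2. *Every guarantee satisfies $\int_0^1g(v)v^{-3}\,dv\le1$, so no positive multiple of $v^2$ is a guarantee. On the other hand, $v^2/\big((1+ev)\ln^2(e+1/v)\big)$ is one.*
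3. *If $g$ is a guarantee, then $(1-1/e)g$ is an efficient guarantee.*

## 4. Online Ranking

We now let the retailer experiment. Customers $(S_t,k_t)$, $t=1,\dots,T$, are fixed in advance, and the retailer shows customer $t$ a ranking $\pi_t$. It observes $S_t$ if she is hooked, and otherwise only that she left. It need not know the taste distribution. With $H_t(\pi)=\mathbf 1\{r_\pi(S_t)\le k_t\}$, the *$\alpha$-regret* is
$$\alpha\max_\pi\sum_tH_t(\pi)-\mathbb E\sum_tH_t(\pi_t).$$
Fix $\epsilon\in(0,1/2]$ and put
$$K=\min\{n,\ 1/\epsilon+2+\ln n\},\qquad \eta_r=\min\{\epsilon/K,\ \epsilon r/(2n)\}.$$

Both of our algorithms use one estimate, which lets a click count as evidence for slightly later ranks. Given weights $q_1,\dots,q_n\ge0$, let $I_r$ be the shortest interval of ranks ending at $r$ whose weight $q(I_r)$ is at least $\epsilon$. If there is none, let $I_r=[r]$. For $R\in[n]\cup\{\infty\}$, the *pooled estimate* is
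$$\hat z_r=\mathbf 1\{R\in I_r\}/q(I_r).\tag{3}$$

### 4.1. Pooled Learning Algorithm

Uniform exploration rarely hooks a customer with a short window, so estimates for the top ranks can be large. But the top ranks also have few arrangements, so we can afford to learn them slowly. Let $\mathcal L$ consist of $n$ and the powers of two below $n$. For a lottery $p$, let $p^{(\ell)}$ be the law of its ordered top $\ell$ products, and let $u$ be the uniform lottery.

> **Algorithm 2: Pooled Learning Algorithm.** For each customer $t$:
> 1. Let $p_t$ maximize $\sum_{\tau<t}\mathbb E_{\pi\sim p}\hat H_\tau(\pi)-\sum_{\ell\in\mathcal L}\eta_\ell^{-1}\mathrm{KL}(p^{(\ell)}\|u^{(\ell)})$.
> 2. Show $\pi_t\sim P_t=(1-\epsilon)p_t+\epsilon u$.
> 3. If she is hooked, compute (3) with $q_r=\Pr_{\pi\sim P_t}(r_\pi(S_t)=r)$ and $R=r_{\pi_t}(S_t)$, and set $\hat H_t(\pi)=\hat z_{r_\pi(S_t)}$. Otherwise set $\hat H_t=0$.

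### 4.2. Missed Customer Algorithm

Algorithm 2 takes exponential time. Our second algorithm instead keeps a distribution $p_r$ over products for each rank $r$, initially uniform. It rewards a product for the customers who like it, look as far as rank $r$, and leave unhooked. These customers are never seen. Their number can be found by subtraction, because later clicks reveal which fans of the product are hooked at rank $r$ or beyond.

> **Algorithm 3: Missed Customer Algorithm.** For each customer $t$:
> 1. Let $x_r(i)=(1-\epsilon)p_r(i)+\epsilon/n$. Draw $i_r\sim x_r$ independently and build $\pi_t$ from $i_1,\dots,i_n$.
> 2. If she is hooked, let $s=r_{\pi_t}(S_t)$. Compute (3) with $q_r=x_r(S_t)$, taking $R=s$ if $i_s\in S_t$ and $R=\infty$ otherwise. Set $\hat\gamma_r(i)=\mathbf 1\{i\in S_t\}(\hat z_r-\mathbf 1\{r\le s\})$. If she is not hooked, set $\hat\gamma=0$.
> 3. Multiply each $p_r(i)$ by $\exp(\eta_r\hat\gamma_r(i))$ and renormalize.

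### 4.3. Regret Analysis

THEOREM 3. *The 1-regret of Algorithm 2 and the $(1-1/e)$-regret of Algorithm 3 are both $O(\epsilon T+nK\ln n/\epsilon)$. With $\epsilon$ tuned, both are*
$$O\Big(\min\big\{n\sqrt{T\ln n},\ \ (n\ln n)^{1/3}T^{2/3}+\sqrt{nT}\ln n\big\}\Big).$$

For i.i.d. customers this gives a learning-then-earning policy. Run either algorithm for $\lceil nK\ln n/\epsilon^2\rceil$ customers, then commit to one of the displayed rankings at random. The expected shortfall from the benchmark is $O(\epsilon)$. In particular, the regret term linear in $T$ in Ferreira et al. (2022) is a purely computational cost under our feedback.

THEOREM 4. *Let $n\ge9$ and $T\ge8n$, and suppose the retailer knows that each customer likes one uniformly random product. On i.i.d. customers from the worst completion, every policy has expected 1-regret $\Omega(\min\{n\sqrt T,n^{1/3}T^{2/3}\})$. Likewise, any ranking chosen after $T$ customers falls short of the optimum by $\Omega(\min\{n/\sqrt T,(n/T)^{1/3}\})$ in expectation.*

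The proof gives the fans of each product slightly more patience over a hidden range of ranks. The retailer must find each of these $n$ ranges separately.

## 5. Conclusion

We have determined which hook rates a retailer can secure from tastes alone, with and without limits on computation. Tastes go a long way when most customers can be hooked. When few can, the securable share of the optimum is at most half the optimal hook rate, so information about windows matters most to retailers with low engagement. For fixed accuracy, that information can be learned from a nearly linear number of customers.

Our learning results rely on unbiased clicks after the first, and they leave logarithmic gaps. It would also be useful to know which guarantees are possible when the marginal distribution of windows is given. Example 1 shows that this does not raise $v^2/2$, but it may reduce the cost of not knowing $v$.

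## Appendix A: Proofs

**Notation for Subsequent Proofs.** Let $\phi(x)=\min\{1,x\}$ in the setting of Theorem 1, and $\phi(x)=1-e^{-x}$ in that of Theorem 2. Correspondingly, let $\phi^{-1}(y)=y$ or $\phi^{-1}(y)=\ln\frac1{1-y}$. Call $g$ *admissible* if $g(v)\le vG(1/v)$ on $(0,1]$ for a profile with $\int\phi^{-1}(G)\le1$.

The inverse $\Lambda$ of a profile is finite, convex, and nonincreasing on $(0,\infty)$, and $G(\Lambda(y))\le y$. Since $\Lambda(y)$ is the length of $\{a:G(a)>y\}$, Fubini's theorem gives
$$\int_0^\infty\Lambda(\phi(x))\,dx=\int_0^\infty\phi^{-1}(G(a))\,da.\tag{4}$$

LEMMA 1. *Let $\pi^*$ be optimal for $\mathcal D$. Suppose that a function $A(S)\ge0$ has $\mathbb E[A(S)\mathbf 1\{S\ne\emptyset\}]\le1$, and that for some $\delta\ge0$ and every $S\neq\emptyset$,*
$$\Pr_{\pi\sim P}\big(r_\pi(S)\le r_{\pi^*}(S)\big)\ge G(A(S))-\delta .$$
*Then $H_{\mathcal D}(P)\ge vG(1/v)-\delta$ for all $0<v\le\mathrm{OPT}(\mathcal D)$.*

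*Proof of Lemma 1:* Let $E$ be the event that $\pi^*$ hooks the customer, and let $v^*=\Pr(E)$. On $E$ we have $k\ge r_{\pi^*}(S)$, so $P$ hooks her with probability at least $G(A(S))-\delta$. Also $\mathbb E[A\mid E]\le1/v^*$. Jensen's inequality gives $H_{\mathcal D}(P)\ge v^*G(1/v^*)-\delta$, and $vG(1/v)$ is nondecreasing in $v$. □

*Proof of Theorem 1 (sufficiency):* Fix $\delta>0$. Write $Q_P(S,r)=\Pr_{\pi\sim P}(r_\pi(S)\le r)$, and for lotteries $P,P'$ define
$$W(P,P')=\mathbb E_{S\sim\mu,\ \pi'\sim P'}\big[\Lambda\big(Q_P(S,r_{\pi'}(S))+\delta\big)\mathbf 1\{S\ne\emptyset\}\big].$$
This function is continuous, convex in $P$, and linear in $P'$. Fix $S\ne\emptyset$ and put $Q_r=Q_P(S,r)$. When $P'=P$, the conditional expectation given $S$ is
$$\sum_r(Q_r-Q_{r-1})\Lambda(Q_r+\delta)\le\int_0^1\Lambda\le1,$$
by monotonicity of $\Lambda$ and (4). Hence $\max_{P'}\min_PW\le1$.

By the minimax theorem, some $P_\delta$ has $W(P_\delta,\pi')\le1$ for every ranking $\pi'$. For any completion, Lemma 1 now applies with $A(S)=\Lambda(Q_{P_\delta}(S,r_{\pi^*}(S))+\delta)$. A limit point of $P_\delta$ as $\delta\to0$ satisfies (1). □

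*Proof of Theorem 2 (the algorithm):* Let $o_r$ be the $r$-th product of $\pi^*$, and let $c_r(S)$ be the value of $c(S)$ after the first $r$ groups. For $S\neq\emptyset$, put $c^*=c_{r_{\pi^*}(S)}(S)$ and $A(S)=\lambda_{c^*+1}$. Since the draws are independent,
$$\Pr\big(r_\pi(S)\le r_{\pi^*}(S)\big)\ge1-e^{-c^*/M}\ge1-e^{-(c^*+1)/M}-\tfrac1M\ge G(A(S))-\tfrac1M .$$

The weights $\lambda_c$ are nonincreasing. So at each of the $M$ steps that form group $r$, the chosen product has score at least $\mathbb E[\mathbf 1\{o_r\in S\}\lambda_{c_r(S)+1}]$. Over the whole run, a fixed $S$ contributes each of $\lambda_1,\lambda_2,\dots$ at most once to the scores of the chosen products. Therefore
$$\mathbb E[A(S)\mathbf 1\{S\ne\emptyset\}]\le\sum_r\mathbb E[\mathbf 1\{o_r\in S\}\lambda_{c_r(S)+1}]\le\frac1M\sum_{c\ge1}\lambda_c\le\int_0^\infty\Lambda(1-e^{-x})\,dx\le1,$$
by (4) and (2). Lemma 1 gives the claim.

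For each vector $\boldsymbol p$, the count $c(S)$ is a sum of independent integer variables with total at most $nM$. The scores can therefore be computed in polynomial time by convolution. Only finitely many rational constants are needed: setting $\lambda_c=0$ for large $c$ and rounding the others up changes the guarantee arbitrarily little. □

We turn to the converses. A *test* is a pair $(v,A)$, where $v\in(0,1]$ and $A$ is a random variable with finitely many positive values and $v\,\mathbb EA\le1$. We require $v$, the values, and their probabilities to be rational, so there are countably many tests.

LEMMA 2. *If a continuous $g$ is not admissible, then there are $\epsilon\in(0,1)$ and a finite set of tests with the following property. Every nonincreasing $Y:(0,\infty)\to[0,\infty)$ with $\int_\epsilon^{1/\epsilon}Y\le1+\epsilon$ satisfies $v\,\mathbb E\phi(Y(A))<g(v)-5\epsilon$ for one of these tests.*

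*Proof of Lemma 2:* Suppose not. For each $l\ge2$, let $Y_l$ be a counterexample for $\epsilon=1/l$ and the first $l$ tests. For fixed $a$ and large $l$, monotonicity gives $Y_l(a)\le4/a$. By Helly's selection theorem, a subsequence converges pointwise to a nonincreasing $Y$. Fatou's lemma gives $\int_0^\infty Y\le1$, and $v\,\mathbb E\phi(Y(A))\ge g(v)$ for every test.

For $a>0$ define
$$G(a)=\inf\{\mathbb E\phi(Y(A)):\mathbb EA<a\},$$
where $A$ ranges over variables with finitely many positive rational values. Set $G(0)=G(0+)$. Then $G$ is nonincreasing, and it is convex because such variables can be mixed. Constant variables show that $G\le\phi(Y)$ at every continuity point of $Y$. Hence $\int\phi^{-1}(G)\le1$, and $G$ is a profile.

Restricting to rational probabilities does not change the infimum. So $vG(1/v)\ge g(v)$ for rational $v$, and by continuity for all $v$. Thus $g$ is admissible, a contradiction. □

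*Proof of Theorems 1 and 2 (necessity):* Suppose $g$ is not admissible, and take $\epsilon$ and the tests from Lemma 2. Let $h_N=\sum_{j\le N}1/j$, and fix $N$ so large that
$$1/h_N\le\epsilon\qquad\text{and}\qquad\ln(N/\epsilon^2)+1/\epsilon\le(1+\epsilon)h_N .$$

Given a set system and an integer $m$, take $N$ disjoint copies of the system. The products are the sets of all copies. A customer belongs to copy $j$ with probability $1/(jh_N)$, is a uniformly random element of that copy, and likes the sets containing her. This defines $\mu$.

Fix a lottery $P$. For $a>0$ let $k_j(a)=\min\{n,\lceil jm/a\rceil\}$. Let $C(a)$ be the hook rate of $P$ when every customer in copy $j$ has window $k_j(a)$. We consider two properties of the set system.

- *Case I: some $m$ sets of equal size partition the universe.* We claim that if $m$ is large and $P$ satisfies (1) up to $\epsilon$, then $v\,\mathbb EC(A)\ge g(v)-3\epsilon$ for each of our tests.

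  In each copy, assign disjoint labels uniformly at random to the sets of the partition, giving label $a$ to $\lfloor mv\Pr(A=a)\rfloor$ of them. Elements of a set with label $a$ in copy $j$ receive window $k_j(a)$. All other elements receive window 1. For $r<n$, the condition $k_j(a)\le r$ means $j\le ra/m$. So the number of labeled sets with window at most $r$ is at most
  $$\sum_a mv\Pr(A=a)\cdot\frac{ra}{m}=rv\,\mathbb EA\le r .$$
  Ranking the labeled sets by window therefore hooks all their elements. Thus every labeling has $\mathrm{OPT}\ge v'=\sum_a\lfloor mv\Pr(A=a)\rfloor/m$, and $g(v')\ge g(v)-\epsilon$ for large $m$. Hence $P$ hooks at least $g(v)-2\epsilon$.

  On the other hand, unlabeled customers can be hooked only by the top product, which is liked by a fraction at most $1/h_N\le\epsilon$. Averaged over labelings, $P$ hooks at most $v\,\mathbb EC(A)+\epsilon$. The claim follows.

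- *Case II: for every $x$, any $x$ sets cover at most a fraction $\phi(x/m)+\epsilon$ of the universe.* We claim that every $P$ has $v\,\mathbb EC(A)<g(v)-4\epsilon$ for one of our tests.

  Let $m\,y_j(r)$ be the expected number of products of copy $j$ with rank at most $r$. Then $\sum_jy_j(r)\le r/m$. Put
  $$Y(a)=\sum_{j=1}^N\frac{y_j(\lceil jm/a\rceil)}{jh_N}.$$
  This function is nonincreasing, and concavity of $\phi$ gives $C\le\phi(Y)+\epsilon$. Substituting $\rho=j/a$ in the $j$-th term,
  $$\int_\epsilon^{1/\epsilon}Y\le\frac1{h_N}\int_\epsilon^{N/\epsilon}\sum_jy_j(\lceil m\rho\rceil)\frac{d\rho}{\rho^2}\le\frac1{h_N}\int_\epsilon^{N/\epsilon}\frac{\rho+1}{\rho^2}\,d\rho\le1+\epsilon .$$
  Lemma 2 gives the claim.

For Theorem 1, take the system of all singletons of $[m]$ with $m$ large. It has both properties, so no lottery satisfies (1).

For Theorem 2, we use the following result of Feige (1998), in the form used by Feige et al. (2004); see also Rubinstein and Zhao (2022, Theorem 2.2).

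*For every $\epsilon>0$, it is NP-hard, given a set system and an integer $m$, to distinguish the case in which $m$ sets of equal size partition the universe from the case in which, for every $x$, any $x$ sets cover at most a fraction $1-e^{-x/m}+\epsilon$.*

The bound is trivial for $x>m\ln(1/\epsilon)$. We may assume that $m$ is large, since bounded $m$ can be decided by enumeration. If $g$ were an efficient guarantee, we could construct $\mu$, sample rankings from the resulting lottery, and estimate the finitely many numbers $v\,\mathbb EC(A)$ to within $\epsilon/3$. This would distinguish the two cases, so NP $\subseteq$ BPP. □

*Proof of Corollary 1:* Let $G$ be a profile with $\int\phi^{-1}(G)\le1$ and $G(1/v)>0$. Let $\alpha-\beta a$ be a supporting line at $a=1/v$. Then $\alpha\le1$ and $\beta>0$, and
$$1\ge\int_0^\infty\phi^{-1}\big((\alpha-\beta a)_+\big)\,da=\frac1\beta\int_0^\alpha\phi^{-1}.$$
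By Young's inequality,
$$vG(1/v)=\alpha v-\beta\le\alpha v-\int_0^\alpha\phi^{-1}\le\int_0^v\phi .$$
Equality holds for $G(a)=(\alpha-\beta a)_+$ with $\alpha=\phi(v)$ and $\beta=\int_0^\alpha\phi^{-1}$. Finally, $\int_0^v\phi$ equals $v^2/2$ or $v-1+e^{-v}$ in the two settings. □

*Proof of Corollary 2:* A profile can be written as $G(a)=\int_{(0,\infty)}(s-a)_+\,dG'(s)$. Let $d\nu=\frac{s^2}2\,dG'(s)$ and $c=2/s$. Then $\nu$ has total mass $\int G\le1$, and
$$vG(1/v)=\int(cv-c^2/2)_+\,d\nu .$$
Replacing $c$ by $\min\{c,1\}$ does not lower the integrand for $v\le1$, and any missing mass can be placed at $c=0$. Conversely, $G(a)=\mathbb E(c-c^2a/2)_+$ is a profile with integral at most 1. This proves part 1.

For part 2, we have $\int_0^1g(v)v^{-3}dv\le\int_1^\infty G\le1$. The stated example comes from the profile $G(a)=1/((e+a)\ln^2(e+a))$, whose integral is 1. Part 3 follows from $-\ln(1-(1-1/e)y)\le y$ on $[0,1]$. □

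LEMMA 3. *Let $Q_r=q_1+\dots+q_r\ge\epsilon r/n$ for all $r$, let $1\ge z_1\ge\dots\ge z_n\ge0$, and suppose that $\Pr(R=s)=q_sz_s$ for $s\in[n]$. Then the estimate (3) satisfies*
$$\hat z_r\le\frac n{\epsilon r},\qquad \mathbb E\hat z_r\ge z_r,\qquad\sum_rq_r(\mathbb E\hat z_r-z_r)\le\epsilon,\qquad\sum_rq_r\,\mathbb E\hat z_r^2\le K .$$

*Proof of Lemma 3:* The first claim follows from $q(I_r)\ge\min\{\epsilon,Q_r\}$. The second holds because $\mathbb E\hat z_r$ is the $q$-weighted average of $z$ over $I_r$.

Stated for these averages, the third claim is linear in $z$, so it suffices to treat $z_s=\mathbf 1\{s\le k\}$. The average over $I_r$ then exceeds $z_r$ only if $r>k$ and $k\in I_r$. This forces $q_{k+1}+\dots+q_r<\epsilon$, so such ranks have total weight below $\epsilon$.

For the last claim, the $r$-th term equals $q_r\mathbb E\hat z_r/q(I_r)\le1$, so the sum is at most $n$. Since $\sum_rq_rz_r\le1$, the third claim shows that the terms with $Q_r\ge\epsilon$ sum to at most $(1+\epsilon)/\epsilon$. The remaining terms, if any, sum to at most $\sum_{Q_r<\epsilon}q_r/Q_r\le1+\ln(\epsilon/Q_1)\le1+\ln n$. □

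*Proof of Theorem 3:* Fix a ranking $\pi^*$. Customers with $S_t=\emptyset$ contribute nothing, so we ignore them. Expectations within a round are conditional on the past. In both algorithms, uniform exploration ensures $Q_r\ge\epsilon r/n$.

*Algorithm 2.* Lemma 3 applies with $z_r=\mathbf 1\{r\le k_t\}$. The standard bound for follow-the-regularized-leader (Lattimore and Szepesvári 2020, Chapter 28) reads
$$\sum_t\big(\hat H_t(\pi^*)-\langle p_t,\hat H_t\rangle\big)\le\sum_{\ell\in\mathcal L}\frac{\ell\ln n}{\eta_\ell}+\sum_t\Big(\langle p_{t+1}-p_t,\hat H_t\rangle-\sum_{\ell\in\mathcal L}\frac{\mathrm{KL}(p_{t+1}^{(\ell)}\|p_t^{(\ell)})}{\eta_\ell}\Big).\tag{5}$$
The first sum on the right bounds the regularizer at $\pi^*$, and the inner sum is its Bregman divergence. Since $\sum_{\ell\in\mathcal L}\ell\le3n$ and $|\mathcal L|=O(K)$, the first sum is at most $(3K+2|\mathcal L|)\,n\ln n/\epsilon=O(nK\ln n/\epsilon)$.

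Write $\hat H_t=\sum_\ell\hat H_{t\ell}$, where $\hat H_{t\ell}(\pi)=\hat H_t(\pi)$ if $\ell$ is the least element of $\mathcal L$ with $r_\pi(S_t)\le\ell$, and is zero otherwise. The function $\hat H_{t\ell}$ depends only on the top $\ell$ products. It involves only ranks $r\ge\ell/2$, so $\eta_\ell\hat H_{t\ell}\le1$. The Gibbs variational inequality and $e^x\le1+x+x^2$ for $x\le1$ give
$$\langle p_{t+1}-p_t,\hat H_{t\ell}\rangle-\eta_\ell^{-1}\mathrm{KL}(p_{t+1}^{(\ell)}\|p_t^{(\ell)})\le\eta_\ell\langle p_t,\hat H_{t\ell}^2\rangle .$$
So the $t$-th term on the right of (5) is at most $(\epsilon/K)\langle p_t,\hat H_t^2\rangle$. Its expectation is at most $2\epsilon$, by $p_t\le2P_t$ and Lemma 3.

Lemma 3 also gives $\mathbb E\hat H_t(\pi^*)\ge H_t(\pi^*)$ and
$$(1-\epsilon)\,\mathbb E\langle p_t,\hat H_t\rangle\le\sum_rq_r\mathbb E\hat z_r\le\mathbb EH_t(\pi_t)+\epsilon .$$
Taking expectations in (5) proves the bound.

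*Algorithm 3.* In round $t$, let $z_r=\mathbf 1\{r\le k_t\}\Pr(r_{\pi_t}(S_t)\ge r)$. The draw $i_s$ is independent of the first $s-1$ ranks. If none of these holds a liked product and $i_s\in S_t$, then $i_s$ is placed at rank $s$. Hence $\Pr(R=s)=q_sz_s$, and Lemma 3 applies.

Let $F$ be the probability that the customer is hooked, and put $Q=Q_{k_t}$ and $b=H_t(\pi^*)$. Then $F\ge1-e^{-Q}$. She is hooked at rank $r$ or later with probability $z_r-\mathbf 1\{r\le k_t\}(1-F)$. Therefore
$$\mathbb E\hat\gamma_r(i)=\mathbf 1\{i\in S_t\}\big(\mathbb E\hat z_r-z_r+\mathbf 1\{r\le k_t\}(1-F)\big)\ge0 .$$
With $o_r$ the $r$-th product of $\pi^*$, Lemma 3 yields
$$\sum_r\mathbb E\hat\gamma_r(o_r)\ge b(1-F),\qquad(1-\epsilon)\sum_r\mathbb E\langle p_r,\hat\gamma_r\rangle\le\epsilon+Q(1-F),$$
$$\sum_r\mathbb E\langle p_r,\hat\gamma_r^2\rangle\le2\sum_rq_r(\mathbb E\hat z_r^2+z_r)\le4K .$$

Since $\eta_r\hat\gamma_r\le1$, the exponential weights bound at rank $r$ is
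$$\sum_t\big(\hat\gamma_r(o_r)-\langle p_r,\hat\gamma_r\rangle\big)\le\frac{\ln n}{\eta_r}+\eta_r\sum_t\langle p_r,\hat\gamma_r^2\rangle .$$
Sum over $r$, using $Q(1-F)\le Qe^{-Q}\le1$ and $\sum_r1/\eta_r=O(nK/\epsilon)$. This gives
$$\mathbb E\sum_t(1-F)(b-Q)\le O(\epsilon T+nK\ln n/\epsilon).\tag{6}$$

If $F<1$, take the tangent to $1-e^{-x}$ at $x=-\ln(1-F)\ge Q$. By concavity,
$$(1-1/e)\,b=1-e^{-b}\le F+(1-F)(b-Q).$$
This inequality is trivial if $F=1$. Summing it over $t$ and applying (6) proves the bound.

*Tuning.* Take $\epsilon=n\sqrt{\ln n/T}$ or $\epsilon=(n\ln n/T)^{1/3}+\sqrt{n/T}\ln n$, whichever is smaller. If this exceeds $1/2$, the claim follows because regret is at most $T$. □

*Proof of Theorem 4:* Let $B=\min\{n-1,\lfloor4(T/n)^{1/3}\rfloor\}\ge8$ and $\Delta=\frac1{16}\sqrt{nB/T}\le\frac1{2B}$. Split ranks $2,\dots,n$ into $B$ consecutive blocks whose sizes differ by at most one. Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[B]$. For $r$ in block $b$, set
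$$\Pr(k\ge r\mid S=\{i\})=\frac34-\frac b{2B}+\Delta\,\mathbf 1\{b=\sigma_i\}.$$
These numbers are nonincreasing in $r$ and lie in $[1/4,3/4]$. Call product $i$ *matched* by a ranking if it is placed in block $\sigma_i$. The hook rate of a ranking is a constant plus $\Delta/n$ times its number of matched products.

To bound the optimum, let each product $i$ choose a uniformly random rank in block $\sigma_i$. A given product chooses a given rank $r\ge2$ with probability at least $1/(2n)$. So on average at least $(1-e^{-1/2})(n-1)\ge n/3$ distinct ranks are chosen, and some ranking matches that many products.

To bound the retailer, reveal $S_t$ after every round, which can only help. Fix $i$ and all $\sigma_j$ with $j\ne i$. Let $\mathbb P_b$ be the law of the history when $\sigma_i=b$, and let $\mathbb P_0$ be its law when the term $\Delta$ is removed for product $i$. Let $T_b$ be the number of rounds in which $i$ is placed in block $b$. The two laws differ only in those rounds, and only if $S_t=\{i\}$. The chain rule gives
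$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{16\Delta^2}{3n}\,\mathbb E_0T_b .$$
Apply Pinsker's inequality, average over $b$, and use $\sum_bT_b\le T$. Any ranking computed from the history matches $i$ with probability at most
$$\frac1B+\sqrt{\frac{8\Delta^2T}{3nB}}\le\frac14 .$$

Thus, on average over $\sigma$, every displayed ranking and the final ranking fall short of the optimum by at least $\Delta(1/3-1/4)=\Delta/12$. Both claims follow because $\Delta=\Omega(\min\{n/\sqrt T,(n/T)^{1/3}\})$. □
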